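# How Many Ranked Workers to Ask? Optimal Stopping with Unknown Voting Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester collects votes on a multiple-choice task and must decide when to stop. Abraham et al. gave a rule that errs with probability $O(\delta)$ whenever the bias $\epsilon_0$ of the task is at least $\epsilon$. Its expected cost is $O(\rho^{-2}\log\frac1{\delta\rho})$, where $\rho=\epsilon+\epsilon_0$. No rule that treats all workers alike can avoid the factor $\rho^{-2}$.

We show that a ranking of the workers, with no calibration and no promise of accuracy, is enough to get past this barrier. Our rule replaces $\epsilon_0$ by the effective bias $\beta\ge\epsilon_0$ of the best weighted vote consistent with the ranking. This can reduce the cost quadratically. The rule does not know the weights, and its guarantee does not depend on the number of answers. We also prove a matching lower bound. For fixed $\delta$ and $\epsilon=0$, the optimal worst-case cost has order $\beta^{-2}\sqrt{\log(1/\beta)\log\log(1/\beta)}$ at almost every scale of $\beta$.

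**Keywords:** crowdsourcing; stopping rules; weighted majority; sequential testing; adaptation.

## 1 Introduction

Labels bought from a crowd are noisy, so a task (a HIT) is usually shown to several workers. Each vote costs money, and the number of votes needed varies widely between HITs. A stopping rule chooses this number as the votes arrive.

Abraham, Alonso, Kandylas, Patel, Shelford and Slivkins [1] stop in round $t$ once the leading answer is ahead by $C_t\sqrt t-\epsilon t$ votes. Let $\epsilon_0$ be the gap between the two largest answer probabilities, and let $\rho=\epsilon+\epsilon_0$. Their guarantee, the lemma in [1, Section 5], is an error probability of $O(\delta)$ when $\epsilon_0\ge\epsilon$, at expected cost
$$O\left(\rho^{-2}\log\tfrac1{\delta\rho}\right).\tag{1}$$
They also observe that good and bad workers differ most on hard HITs. The right voting weights therefore depend on the HIT and cannot be fixed in advance. They propose weighting schemes based on quality scores and evaluate them by simulation.

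We strengthen their guarantee so that it covers this situation, and we show that the result is tight.

**1. A rule that competes with the best weights.** Let $\beta$ be the largest normalized bias of a weighted vote whose weights increase with the quality score. Always $\beta\ge\epsilon_0$. Put $\ell=\log\frac1\delta+\log\log\frac6\beta$. Our rule has the error guarantee of [1] and satisfies (1). Its expected cost is also
$$O\left(\min\left\{\frac{\log(1/\delta)}{\epsilon^2},\ \frac{\ell+s\log\big(1+\sqrt{J\ell}/s\big)}{\beta^2}\right\}\right).\tag{2}$$
Here $s\le\infty$ is the number of skill levels, and $J\le\log(1/\beta)$ measures how far the best workers exceed $\beta$. The term containing $s$ is at most $\sqrt{J\ell}$. The rule knows none of $\beta$, $J$ and $s$, and the coefficient of $\ell/\beta^2$ can be made arbitrarily close to 2.

**2. A matching lower bound.** For every rule, and for $\beta$ outside a set of scales of density zero, (2) is tight for all $J\le\log(1/\beta)$ and all $s\ge2$. With boundedly many skill levels, the iterated-logarithm rate $\ell/\beta^2$ is attainable. In general it is not.

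**3. A separation from all anonymous rules.** Suppose that the top-ranked fraction $p\ge\epsilon$ of the workers know the answer and the others guess. Every rule that ignores scores needs $\Omega(p^{-2}\log\frac1\delta)$ votes. Ours needs $O(p^{-1}(\log\frac1\delta+\log\log\frac6p))$, without knowing $p$.

Section 2 reviews earlier results and Section 3 defines the model. Section 4 presents and analyzes the rule. Section 5 proves the lower bounds, and Section 6 discusses limitations.

## 2 Related work

For anonymous workers, (1) has been sharpened in several ways. The price of an unknown bias is $\log\log(1/\rho)$ rather than $\log(1/\rho)$. This goes back to Farrell [7] and to Robbins and Siegmund [15]. Chen and Li [5] show that the price is paid at almost every scale, and our lower bound uses a similar counting of scales.

Garivier and Kaufmann [8] obtain the optimal leading term $2\rho^{-2}\log(1/\delta)$ for the Gaussian version of the problem. Orabona [14] treats bounded observations with $\epsilon=0$. He obtains the optimal leading term, including the iterated logarithm, uniformly over alternatives as $\delta\to0$. For many answers, Jain et al. [11] give an asymptotically optimal rule, and Haddenhorst et al. [9] give a bound independent of the number of answers. Applied to the votes on a HIT, all these rules are subject to the $\rho^{-2}$ barrier.

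When worker accuracies are known, the optimal weights are those of Nitzan and Paroush [13]. Li et al. [12] study sequential stopping with accuracies that are known or estimated from earlier tasks. Bonald and Combes [4] estimate accuracies from many tasks. Shah, Balakrishnan and Wainwright [16] use an ordering of the workers and take a majority over a top segment, which they choose from a batch of tasks. We have a single HIT and one vote per worker.

Our methods are closest to those of fixed-sample Gaussian testing. Wei, Wainwright and Guntuboyina [17] show that the squared testing radius of the monotone cone in dimension $d$ has order $\sqrt{\log d}$. Thresholded chi-square statistics, second-moment lower bounds and rates of the form $s\log(1+\sqrt d/s)$ come from sparse detection [2, 6, 10]. These results are the fixed-sample, constant-confidence counterparts of the last term in (2).

We also borrow Birgé's geometric partition for monotone functions [3] and Yurinskii's martingale decomposition [18]. What we add is the sequential rate, tight jointly in all its parameters, and a rule that attains it from ranks alone for any number of answers.

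## 3 Preliminaries

A HIT has a finite set of answers, one of which, $A^*$, is correct. In each round a worker arrives, and the rule sees the worker's real-valued quality score and vote. The cost $T$ is the number of rounds before the rule stops and selects an answer.

**Probabilistic assumptions.** The pairs (score, vote) are i.i.d. with an unknown law. Conditionally on any score, $A^*$ is a most probable vote. This follows from the assumption in [1] that all workers share their most probable answer. We do not assume that higher scores mean better votes. The setting of the lemma in [1] is the case of a constant score.

Break ties between scores with independent random numbers. Each worker then has a *percentile* $U$, uniform on $(0,1)$, with smaller values for better-ranked workers. Our rule sees only the order of the percentiles. For $B\ne A^*$ put
$$g_B(u)=\Pr[\text{vote}=A^*\mid U=u]-\Pr[\text{vote}=B\mid U=u]\in[0,1].$$

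**Parameters of a HIT.** The *bias* is $\epsilon_0=\min_B\int g_B$, and $\rho=\epsilon+\epsilon_0$. The *effective bias* is $\beta=\min_B\beta_B$, where
$$\beta_B=\sup\Big\{\int_0^1 wg_B:\ w\ge0\text{ nonincreasing},\ \int_0^1w^2=1\Big\}.$$
Taking $w\equiv1$ shows that $\beta\ge\epsilon_0$. When $\beta>0$, the *spread* is
$$J=\max_B\log\big(\|g_B\|_\infty/\beta_B\big)\in[0,\log(1/\beta)].$$
The *number of levels* $s\le\infty$ is the least number of intervals that partition $(0,1)$ so that the conditional law of the vote is constant on each. A constant score gives $\beta=\epsilon_0$, $J=0$ and $s=1$.

A HIT with two answers has a single function $g_B$, which we call its *profile* $b$. The HIT is *monotone* if $b$ is nonincreasing. In that case $\beta=\|b\|_2$, by the Cauchy–Schwarz inequality.

**Notation.** Fix $\epsilon\in[0,1]$ and $\delta\in(0,1/4]$. A rule is *$\delta$-correct* if it selects a wrong answer with probability at most $\delta$ on every HIT with $\epsilon_0\ge\epsilon$ and $\epsilon_0>0$. Logarithms are natural. Write
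$$L=\log\frac1\delta,\qquad \ell(\alpha)=L+\log\log\frac6\alpha,\qquad \Gamma(\lambda)=s\log\Big(1+\frac{\sqrt{J\lambda}}s\Big),$$
with $\Gamma(\lambda)=\sqrt{J\lambda}$ when $s=\infty$. Concavity of the logarithm gives
$$\max\Big\{\log(1+\sqrt{J\lambda}),\ (\log2)\min(s,\sqrt{J\lambda})\Big\}\le\Gamma(\lambda)\le\sqrt{J\lambda}.\tag{3}$$

Our rule has a resolution parameter $\gamma\in(0,1/20]$. The positive constants $c,C$ are absolute, and $c_\gamma,C_\gamma$ depend only on $\gamma$. Their values may change between occurrences.

## 4 Stopping rule for ranked workers

### 4.1 Algorithm

The rule examines the votes in rounds $t_i=\lceil(1+\gamma)^i\rceil$, for $i\ge1$. In round $n=t_i$ it ranks the $n$ workers seen so far, with rank 1 the best.

Let $q=1-\gamma$ and $r_j=\lfloor nq^j\rfloor$. For $j\ge1$, *tier* $j$ consists of the $n_j=r_{j-1}-r_j$ workers with ranks $r_j+1,\dots,r_{j-1}$. If $V_{A,j}$ is the number of votes for $A$ in tier $j$, put
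$$Z_j^{AB}=(V_{A,j}-V_{B,j})/\sqrt{n_j},$$
with $Z_j^{AB}=0$ for an empty tier. For integers $m\ge1$ and $\tau\ge0$, define
$$\psi_\tau(z)=\operatorname{sign}(z)\,(|z|-\tau)_+^2,\qquad \omega_\tau=e^{-\gamma\tau^2/6},$$
$$x_{i,m,\tau}=\log\frac{24\,i^{1+\gamma}m^2(\tau+1)^2}{\gamma\delta},\qquad h_{m,\tau}(x)=(2+\gamma)x+K\big(1+\sqrt{m\omega_\tau x}\big).$$
Here $K=K(\gamma)$ is the constant from Lemma 3 below.

The rule stops as soon as one of the following conditions holds. If several hold, it follows any one of them.

- **Crowd check.** In round $n=t_i$, the most frequent answer leads the runner-up by at least $\sqrt{2n}\,(1+\sqrt{x_{i,1,0}})-\epsilon n$. Select that answer.
- **Tier check.** In round $t_i$, there are $A$, $m$ and $\tau$ such that
$$\sum_{j=1}^m\psi_\tau(Z_j^{AB})\ge h_{m,\tau}(x_{i,m,\tau})\quad\text{for all }B\ne A.\tag{4}$$
Select $A$.
- **Deadline.** Round $N=\lceil2\epsilon^{-2}(1+\sqrt{\log(3/\delta)})^2\rceil$ is reached, where $N=\infty$ if $\epsilon=0$. Select the most frequent answer.

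In (4) it suffices to try $\tau\le\sqrt n$ and values of $m$ up to the last nonempty tier.

**Discussion.** The crowd check is the rule of [1] with an iterated-logarithm threshold. The new part is the tier check.

With $\tau=0$, tier $j$ contributes $Z_j|Z_j|$, so each tier is weighted by the size of its own margin. Because $\psi_\tau$ is odd, uninformative tiers tend to cancel, and $m$ of them contribute noise of order $\sqrt m$. A larger $\tau$ suppresses most of this noise, which helps when only a few tiers matter.

### 4.2 Analysis

**Theorem 1.** *The following hold for any number of answers.*

*(a) The rule is $\delta$-correct.*

*(b) On every HIT, its expected cost is at most*
$$\min\left\{N,\ \ \frac{(2+C\gamma)\,\ell(\rho)+C_\gamma}{\rho^2},\ \ \frac{(2+C\gamma)\,\ell(\beta)+C_\gamma\big(1+\Gamma(\ell(\beta))\big)}{\beta^2}\right\},$$
*where a term with a zero denominator is infinite.*

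Take $\gamma=1/20$. Then the second term implies (1), and the first and third terms give (2).

The proof uses three lemmas. The first two bound the noise for all wrong answers at once. The third shows that the tiers retain almost all of the effective bias.

**Lemma 2.** *Consider $n\ge1$ independent votes, not necessarily identically distributed, with counts $V_A$. Put*
$$v^A=\frac{V_A-\mathbb EV_A}{\sqrt n},\qquad H=2\sum_A(v^A)^2,\qquad \xi^B=v^{A^*}-v^B.$$
*Then $|v^{A^*}|\le\sqrt H$, $|\xi^B|\le\sqrt H$ and $\mathbb EH\le2$. For all $x\ge0$ and all $\tau$,*
$$\Pr\big[H\ge2(1+\sqrt x)^2\big]\le e^{-x},\qquad |\mathbb E\psi_\tau(\xi^B)|\le Cn^{-1/3}.\tag{5}$$

*Proof.* The first three bounds are immediate. Changing one vote changes $\|v\|_2$ by at most $\sqrt{2/n}$, and $\mathbb E\|v\|_2\le1$. McDiarmid's inequality therefore gives $\Pr[\|v\|_2\ge1+\sqrt x]\le e^{-x}$.

For the last bound, note that $\psi_\tau$ is odd and has a 2-Lipschitz derivative. Let $G$ be standard normal and put $f(z)=\mathbb E\psi_\tau(z+\sigma G)$. Then $f$ is odd, $|f-\psi_\tau|\le\sigma^2$ and $|f'''|\le2/\sigma$.

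The variable $\xi^B$ is a sum of $n$ independent centered terms, each bounded by $2/\sqrt n$. As in Lindeberg's method, replace them one at a time by centered normal variables of equal variance. By Taylor's theorem, this changes $\mathbb Ef(\xi^B)$ by at most $C/(\sigma\sqrt n)$ in total. The final expectation is zero because $f$ is odd. Now take $\sigma=n^{-1/6}$. ∎

Write $v_j^A$, $H_j$ and $\xi_j^B$ for these quantities in tier $j$. They are zero for an empty tier.

**Lemma 3.** *There is a constant $K=K(\gamma)$ with the following property. Suppose that the tiers have the sizes given in Section 4.1 and contain independent votes. Let*
$$F=\max_{B\ne A^*}\Big(-\sum_{j=1}^m\psi_\tau(\xi_j^B)\Big).$$
*Then $\Pr[F\ge h_{m,\tau}(x)]\le e^{-x}$ for all $x\ge1$.*

*Proof.* Put $\bar H_j=H_j\mathbf 1\{H_j>\tau^2\}$, so that $|\psi_\tau(\xi_j^B)|\le\bar H_j$ for every $B$. Let $\theta_0=1/(2+\gamma)$. Since $\theta_0+\gamma/6<1/2$, the tail bound in (5) gives $\mathbb Ee^{\theta_0H_j}\le C_\gamma$ and
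$$\mathbb E\big[\bar H_j^2e^{\theta_0\bar H_j}\big]\le\omega_\tau\,\mathbb E\big[H_j^2e^{(\theta_0+\gamma/6)H_j}\big]\le C_\gamma\omega_\tau.\tag{6}$$

*The mean of $F$.* A nonempty tier has $nq^{j-1}\ge1$ and
$$n_j\ge\max(1,\gamma nq^{j-1}-1)\ge\gamma nq^{j-1}/2.$$
Summing a geometric series in (5), we get $\sum_j|\mathbb E\psi_\tau(\xi_j^B)|\le C_\gamma$ for every $B$.

Write $\psi_\tau(\xi_j^B)=\psi_\tau(v_j^{A^*})+D_j^B$. The first term is at most $\bar H_j$ in absolute value. On $[-\sqrt{H_j},\sqrt{H_j}]$ we have $|\psi_\tau'|\le2\bar H_j^{1/2}$. Hence $|D_j^B|\le2\bar H_j^{1/2}|v_j^B|$, and so $\sum_B(D_j^B)^2\le2\bar H_j^2$.

Center both terms, and bound the maximum over $B$ by the Euclidean norm. Independence of the tiers and (6) give
$$\mathbb EF\le C_\gamma+\Big(\sum_{j\le m}\mathbb E\bar H_j^2\Big)^{1/2}+\Big(\sum_{j\le m}\sum_B\mathbb E(D_j^B)^2\Big)^{1/2}\le C_\gamma\big(1+\sqrt{m\omega_\tau}\big).$$

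*The deviation of $F$.* Reveal the tiers one at a time, and let $d_1,\dots,d_m$ be the martingale differences of $F$. Deleting the $j$-th summand from the definition of $F$ changes it by at most $\bar H_j$ and makes it independent of tier $j$. Thus $|d_j|\le\bar H_j+\mathbb E\bar H_j$.

Use $e^z\le1+z+z^2e^{|z|}/2$, together with (6) and $\mathbb E\bar H_j\le2$. For $0<\theta\le\theta_0$ this gives
$$\mathbb E\big[e^{\theta d_j}\mid\text{tiers }1,\dots,j-1\big]\le\exp(C_\gamma\omega_\tau\theta^2).$$
Except with probability $e^{-x}$, we therefore have $F-\mathbb EF<x/\theta+C_\gamma m\omega_\tau\theta$. For $\theta=\min\{\theta_0,\sqrt{x/(m\omega_\tau)}\}$, the right side is at most $(2+\gamma)x+C_\gamma\sqrt{m\omega_\tau x}$. Adding the bound on $\mathbb EF$ proves the lemma. ∎

For the next lemma, fix a HIT with $\beta>0$. Let $m$ be the least integer with $q^m\le\gamma^2e^{-2J}$. Then
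$$m\le C_\gamma(1+J),\qquad q^m\ge\gamma^2\beta^2/2.\tag{7}$$
Consider a round $n$ in which $n\beta^2$ exceeds a large enough constant $C_\gamma$. Let $u_0=1$. For $1\le j\le m$, let $u_j$ be the percentile of the worker of rank $r_j$, and put $I_j=(u_j,u_{j-1})$.

Condition on $u_1,\dots,u_m$, on the identities of these $m$ boundary workers, and on the membership of tiers $1,\dots,m$. By the standard property of order statistics, the other percentiles in these tiers are independent, and those in tier $j$ are uniform on $I_j$. So the votes are conditionally independent. Let $\mu_j^B\ge0$ be the conditional mean of $Z_j^{A^*B}$.

**Lemma 4.** *There is a nonrandom set $\mathcal I\subseteq\{1,\dots,m\}$ of size at most $C_\gamma\min(s,1+J)$ such that, except with probability $C_\gamma e^{-c_\gamma n\beta^2}$,*
$$\sum_{j\in\mathcal I}(\mu_j^B)^2\ge(1-11\gamma)\,n\beta^2\quad\text{for all }B\ne A^*.$$

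*Proof.* If $s=\infty$, let $\mathcal I=\{1,\dots,m\}$. Otherwise let $0=a_0<\dots<a_s=1$ be the endpoints of the levels. In this case $\mathcal I$ consists of the $j\le m$ for which $q^j\in[\gamma^2a_k/2,\,2a_k]$ for some $k\ge1$. Each $k$ contributes at most $C_\gamma$ indices, and $|\mathcal I|\le m$. This gives the size bound.

*The boundaries.* The number of percentiles below any fixed point is binomial. The Chernoff bound therefore gives
$$\Pr\big[|u_j-q^j|>\gamma^2q^j\big]\le2e^{-c_\gamma nq^j}.$$
By (7), the sum over $j\le m$ is at most $C_\gamma e^{-c_\gamma n\beta^2}$. Assume that none of these events occurs. Then, for $j\le m$,
$$\frac{u_{j-1}}{u_j}\le1+2\gamma,\qquad |I_j|\le(1+2\gamma)\gamma q^{j-1},\qquad n_j-2\ge(1-\gamma)\gamma q^{j-1}n.$$

Fix $B$, write $g=g_B$, and let $\bar g_j$ be the average of $g$ over $I_j$. A tier contains at most one boundary worker, and $g\ge0$. Hence $\mu_j^B\ge(n_j-1)\bar g_j/\sqrt{n_j}$, and
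$$(\mu_j^B)^2\ge(n_j-2)\bar g_j^2\ge(1-3\gamma)\,n|I_j|\bar g_j^2.\tag{8}$$

*The weights.* Let $w\ge0$ be nonincreasing with $\int w^2=1$. Let $E$ be the set of $u$ with $a_{k-1}<u<\gamma^2a_k$ for some $k$, and let $E=\emptyset$ if $s=\infty$. Every $u\in I_j$ satisfies $u/2\le q^j\le2u$. So, up to finitely many points, $(0,1)$ is covered by $(0,u_m)$, the set $E$, and the intervals $I_j$ with $j\in\mathcal I$. We bound $\int wg$ on each part.

On $(0,u_m)$, the Cauchy–Schwarz inequality and the choice of $m$ give the bound $\|g\|_\infty\sqrt{u_m}\le2\gamma\beta_B$.

For $u\in E$, the points $u$ and $u/\gamma^2$ lie in the same level. The function $u\mapsto w(\gamma^2u)$ is nonincreasing and has norm at most $1/\gamma$. Thus
$$\int_Ewg\le\gamma^2\int_0^1w(\gamma^2u)g(u)\,du\le\gamma\beta_B.$$

For $u\in I_j$ we have $w(u)\le w(u_j)\le w(u/(1+2\gamma))$. The second inequality gives $\sum_jw(u_j)^2|I_j|\le1+2\gamma$. The first then gives
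$$\sum_{j\in\mathcal I}\int_{I_j}wg\le\sum_{j\in\mathcal I}w(u_j)|I_j|\bar g_j\le\Big((1+2\gamma)\sum_{j\in\mathcal I}|I_j|\bar g_j^2\Big)^{1/2}.$$

Add the three bounds and take the supremum over $w$. We obtain
$$\sum_{j\in\mathcal I}|I_j|\bar g_j^2\ge\frac{(1-3\gamma)^2}{1+2\gamma}\,\beta_B^2.$$
Together with (8), this proves the lemma. ∎

*Proof of Theorem 1(a).* Apply Lemma 2 to all of the first $n$ votes. It gives
$$V_{A^*}-V_B\ge\epsilon_0n-\sqrt{nH}\quad\text{for all }B\ne A^*.\tag{9}$$
Suppose that $\epsilon_0\ge\epsilon$. A wrong crowd check in round $t_i$ requires $H\ge2(1+\sqrt{x_{i,1,0}})^2$, which has probability at most $e^{-x_{i,1,0}}$. A wrong answer at the deadline requires $H\ge\epsilon^2N$, which has probability at most $\delta/3$.

For the tier check, condition on all percentiles. The votes are then independent, and $Z_j^{A^*B}\ge\xi_j^B$ because $g_B\ge0$. The function $\psi_\tau$ is odd and nondecreasing. So if a wrong answer satisfies (4) against $A^*$, then $F\ge h_{m,\tau}(x_{i,m,\tau})$. By Lemma 3, this has probability at most $e^{-x_{i,m,\tau}}$.

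Finally, $\sum_{i,m,\tau}e^{-x_{i,m,\tau}}\le\delta/3$. Each of the three ways of stopping thus contributes at most $\delta/3$ to the error probability. ∎

*Proof of Theorem 1(b).* The bound $N$ holds by definition. We prove the third bound and then the second.

*Step 1: choosing $m$ and $\tau$.* Write $\ell=\ell(\beta)$ and $\Gamma=\Gamma(\ell)$. Take $m$ and $\mathcal I$ as in Lemma 4, and let $k=|\mathcal I|$. Let $\tau\ge0$ be the least integer with $\omega_\tau J\ell\le s^2$.

If $\tau\ge1$, then $s<\sqrt{J\ell}$ and $\tau^2\le C_\gamma\log(1+\sqrt{J\ell}/s)$. In all cases, (3) and (7) give
$$\tau^2k\le C_\gamma\Gamma,\qquad m\omega_\tau\le C_\gamma(1+\Gamma^2/\ell).\tag{10}$$

*Step 2: the size of the threshold.* Consider a round $n=t_i$ in which $Y=n\beta^2$ is large enough for Lemma 4. Put
$$y=2\log(e+Y),\qquad z=\log\Big(e+\frac Y{\ell+\Gamma}\Big),\qquad \Delta=(\sqrt\ell+\Gamma)\,z.$$
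All error terms below will be multiples of $\Delta$.

We have $\ell\ge1$ and $1+J\le e^\ell$. By (3), both $\log(1+\sqrt{J\ell})$ and $\log(\ell+\Gamma)$ are at most $C\min(\sqrt\ell+\Gamma,\ \ell)$. Also $y\le2\log(\ell+\Gamma)+2z$. Hence each of $\log m$, $\log(\tau+1)$ and $y$ is at most $C_\gamma\min(\Delta,\ \ell z)$.

Next, $i\le C_\gamma\log n$ and $\log n\le(2+Y)\log(6/\beta)$. Therefore
$$\log i\le\log\log(6/\beta)+y+C_\gamma.\tag{11}$$
It follows that $x=x_{i,m,\tau}$ satisfies both $x\le(1+\gamma)\ell+C_\gamma\Delta$ and $x\le C_\gamma\ell z$. By (10), $\sqrt{m\omega_\tau x}$ and $\sqrt{m\omega_\tau y}$ are at most $C_\gamma\Delta$. Thus
$$h_{m,\tau}(x)\le(2+4\gamma)\ell+C_\gamma\Delta,\qquad h_{m,\tau}(y)\le C_\gamma\Delta.\tag{12}$$

*Step 3: the size of the statistic.* Condition as in Lemma 4, so that $Z_j^{A^*B}=\mu_j^B+\xi_j^B$. Put $M_B^2=\sum_{j\in\mathcal I}(\mu_j^B)^2$. Except with probability $C_\gamma Y^{-2}$, we have
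$$F\le C_\gamma\Delta,\qquad \sum_{j\in\mathcal I}H_j\le C(k+y),\qquad \min_BM_B^2\ge(1-11\gamma)Y.\tag{13}$$
The first bound follows from Lemma 3 and (12). The second follows from $\mathbb Ee^{H_j/4}\le C$ and Markov's inequality. The third is Lemma 4.

Assume (13), and let $G_B$ be the left side of (4) for $A=A^*$. We have $\psi_\tau'(a)\ge2|a|-2\tau$. Integrating over $[\xi,\xi+\mu]$, where $\mu\ge0$, gives
$$\psi_\tau(\xi+\mu)-\psi_\tau(\xi)\ge\max\{\mu^2+2\mu\xi,\ \mu^2/2\}-2\tau\mu.\tag{14}$$
We apply (14) for $j\in\mathcal I$, and monotonicity of $\psi_\tau$ for the other tiers. There are two cases.

- Suppose that $s<\sqrt{J\ell}$ or $J\le\ell$. Then (3) gives $\min(s,J)\le C\Gamma$, so $k\le C_\gamma\Delta$. The first term of the maximum in (14) and the Cauchy–Schwarz inequality give
$$\begin{aligned}G_B&\ge M_B^2-2M_B\Big(\sum_{j\in\mathcal I}H_j\Big)^{1/2}-2\tau\sqrt k\,M_B-F\\&\ge(1-2\gamma)M_B^2-\frac1\gamma\Big(\sum_{j\in\mathcal I}H_j+\tau^2k\Big)-F\\&\ge(1-13\gamma)Y-C_\gamma\Delta.\end{aligned}$$
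- Suppose that $s\ge\sqrt{J\ell}$ and $J>\ell$. Then $\tau=0$, and $\ell\le C\Gamma$ by (3). The second term of the maximum gives $G_B\ge M_B^2/2-F\ge Y/5-C_\gamma\Delta$.

*Step 4: the expected cost.* The factor $z$ is logarithmic in $Y/(\ell+\Gamma)$. So for any constant $C_\gamma$ there is a constant $C'_\gamma$ with
$$C_\gamma\Delta\le\gamma Y+\gamma\ell+C'_\gamma(1+\Gamma).$$
Compare Step 3 with (12). In both cases, $A^*$ satisfies (4) on the event (13), provided that
$$Y\ge Y_0:=(2+C\gamma)\ell+C_\gamma(1+\Gamma)$$
for suitable constants. Hence $\Pr[T>t_i]\le C_\gamma(t_i\beta^2)^{-2}$ whenever $t_i\beta^2\ge Y_0$.

For every real $t\ge3$, the interval $[(t-1)/(1+\gamma),\,t]$ contains some $t_i$. Integrating the tail of $T$ gives
$$\mathbb ET\le3+\frac{1+\gamma}{\beta^2}\Big(Y_0+\int_{Y_0}^\infty C_\gamma Y^{-2}\,dY\Big).$$
This proves the third bound.

*The second bound.* Now let $Y=n\rho^2$, with $n=t_i$ and $y=2\log(e+Y)$ as before. By (5) and (9), the crowd check succeeds with probability at least $1-e^{-y}$ if
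$$\sqrt Y\ge\sqrt2\,\big(2+\sqrt{x_{i,1,0}}+\sqrt y\big).$$
Inequality (11) also holds with $\rho$ in place of $\beta$. The square of the right side is therefore at most $2(1+\gamma)^2\ell(\rho)+C_\gamma y$. Since $C_\gamma y\le\gamma Y+C'_\gamma$, the condition holds once $Y\ge(2+C\gamma)\ell(\rho)+C_\gamma$. Integrating the tail as in Step 4 completes the proof. ∎

## 5 Lower bounds

In this section $\epsilon\le1/2$ and there are two answers, coded as $\pm1$. Rules may be randomized, and they may see the percentiles themselves. Unless stated otherwise, the correct answer is $+1$, so a vote has conditional mean $b(U)$. The bounds extend to more answers by giving the others probability zero.

### 5.1 The price of unknown weights

**Theorem 5.** *Fix a $\delta$-correct rule. Let $\beta\in(0,1]$, $J\in[0,\log(1/\beta)]$ and $s\in\{2,3,\dots,\infty\}$.*

*(a) There is a monotone HIT with effective bias $\beta$, spread at most $J$ and at most $s$ levels on which*
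$$\mathbb ET\ge c\min\left\{\frac L{\epsilon^2},\ \frac{L+\Gamma(L)}{\beta^2}\right\}.$$

*(b) There is a set $\mathcal E$ of positive integers, independent of $\beta$, $J$ and $s$, that has at most $C\sqrt M\log(2M)$ elements in $[1,M]$ for every $M\ge1$. If $\beta\in(2^{-i},2^{1-i}]$ with $i\notin\mathcal E$, then some such HIT has*
$$\mathbb ET\ge c\min\left\{\frac L{\epsilon^2},\ \frac{\ell(\beta)+\Gamma(\ell(\beta))}{\beta^2}\right\}.$$

Part (b) matches (2). The proof places the steps of the profile at random scales. Let $P_0$ be the law under which the votes are fair coins, independent of the percentiles.

**Lemma 6.** *Let $\lambda\ge1$ and $Y=(\lambda+\Gamma(\lambda))/160$. There is a prior on the HITs allowed in Theorem 5 whose mixture law $\bar P$ satisfies*
$$\bar P[W]\le e^{\lambda/4}P_0[W]^{1/2}$$
*for every event $W$ determined by the first $n\le Y/\beta^2$ rounds and the rule's own randomness.*

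*Proof.* Write $X_t$ for the votes. The likelihood ratio of profile $b$ against $P_0$ is $\prod_{t\le n}(1+b(U_t)X_t)$. Let $b$ and $b'$ be independent draws from the prior. Under $P_0$, the mixture likelihood ratio has second moment
$$\mathbb E(1+\langle b,b'\rangle)^n\le\mathbb Ee^{n\langle b,b'\rangle}.\tag{15}$$
By the Cauchy–Schwarz inequality, it suffices to bound (15) by $e^{\lambda/2}$.

If $\Gamma(\lambda)\le2\lambda$, take $b\equiv\beta$. Then $n\langle b,b'\rangle\le Y\le\lambda/2$.

Otherwise $J>4\lambda$, by (3). Put
$$k=\min\big(s-1,\lfloor\sqrt{J\lambda}\rfloor\big),\qquad D=\lfloor J/(2k)\rfloor.$$
Both are at least 1, and $D\ge J/(4k)$. For either possible value of $k$, we have $\Gamma(\lambda)\le3k\log(1+\sqrt{J\lambda}/k)$. Since $\lambda<\Gamma(\lambda)/2$ and $k\le\sqrt{J\lambda}$, the number $\theta=n\beta^2/k$ satisfies
$$\theta\le\frac1{32}\log\Big(1+\frac{J\lambda}{k^2}\Big),\qquad\text{and so}\qquad e^\theta-1\le\frac{J\lambda}{32k^2}.\tag{16}$$

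Let $\varphi_j=2^j\mathbf 1_{(0,4^{-j}]}$, so that $\langle\varphi_j,\varphi_{j'}\rangle=2^{-|j-j'|}$. For $a=0,\dots,k-1$, draw $\kappa_a$ independently and uniformly from $\{2Da,\dots,2Da+D-1\}$. Set
$$f=\sum_a\varphi_{\kappa_a},\qquad b=\beta f/\|f\|_2.$$
Then $\|f\|_2^2\ge k$ and $\|f\|_\infty\le2^{2Dk}\le e^J$. So $b$ is nonincreasing, has at most $k+1\le s$ levels, and satisfies $\|b\|_2=\beta$ and $\|b\|_\infty\le\beta e^J\le1$.

For two independent draws, $n\langle b,b'\rangle\le\theta\sum_{a,a'}2^{-|\kappa_a-\kappa'_{a'}|}$. The terms with $a\ne a'$ add up to at most
$$2k\sum_{d\ge1}2^{-(2d-1)D-1}\le k/D.$$
The $k$ terms with $a=a'$ are independent, lie in $[0,1]$, and have mean at most $3/D$. Convexity of the exponential and (16) give
$$\log\mathbb Ee^{n\langle b,b'\rangle}\le\frac{\theta k}D+\frac{3k(e^\theta-1)}D\le\frac{16k^2(e^\theta-1)}J\le\frac\lambda2.\qquad∎$$

*Proof of Theorem 5.* The function $\lambda+\Gamma(\lambda)$ is increasing and concave, and it vanishes at zero. So changing $\lambda$ by a constant factor changes it by at most a constant factor.

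We may assume that $\delta\le2^{-12}$. Otherwise, repeat the rule a fixed odd number of times and take the majority. This brings the error below $2^{-12}$ and multiplies the cost by at most a constant.

Let $N_0=L/(4\epsilon^2)$, and suppose first that $\epsilon>0$. Consider either of the two HITs with constant bias $\epsilon$. Over $n\le N_0$ rounds, the likelihood ratio of $P_0$ against this HIT has second moment $(1-\epsilon^2)^{-n}\le\delta^{-1/3}$. Each answer is wrong for one of the two HITs. By correctness and the Cauchy–Schwarz inequality, each answer is therefore selected by round $N_0$ with $P_0$-probability at most $\delta^{1/3}$. Hence
$$P_0[T\le N_0]\le2\delta^{1/3}\le\delta^{1/4}\le1/8.\tag{17}$$
If $\epsilon=0$, the same argument applies with arbitrarily small positive biases. Then (17) holds for $P_0[T<\infty]$, and we put $N_0=\infty$.

Given $\lambda$, take $\bar P$ and $Y$ from Lemma 6, and put $n=\min(N_0,Y/\beta^2)$. It suffices to show that $\bar P[T\le n]\le0.97$. Some HIT in the support of the prior then has $\mathbb ET\ge0.03\,n$.

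(a) Take $\lambda=L/4$. By (17) and Lemma 6, $\bar P[T\le n]\le e^{-\lambda/4}\le e^{-1/4}$.

(b) Define
$$W_i=\{4^i/400<T\le i4^i\},\qquad \mathcal E=\{i:P_0[W_i]>i^{-1/2}\}.$$
At most $1+\log_4(100M)$ of the events $W_1,\dots,W_M$ can occur together. This bounds the sum of their probabilities, and the bound on the size of $\mathcal E$ follows.

Let $\beta\in(2^{-i},2^{1-i}]$ with $i\notin\mathcal E$. If $\frac12\log i\le L/4$, then $\ell(\beta)\le CL$ and part (a) suffices. Otherwise take $\lambda=\frac12\log i$, so that $\lambda\ge1$ and $\lambda\ge c\,\ell(\beta)$. Since $\lambda\le i$ and $J\le i$, we have $n\le i4^i$.

Put $n_0=\min(n,\beta^{-2}/100)$. Over the first $\lfloor n_0\rfloor$ rounds, (15) is at most $e^{1/100}$. The total variation distance between $\bar P$ and $P_0$ on these rounds is thus at most $\frac12\sqrt{e^{1/100}-1}<0.06$. By (17),
$$\bar P[T\le n_0]\le0.185.$$
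The event $\{n_0<T\le n\}$ is contained in $W_i$, so its $P_0$-probability is at most $e^{-\lambda}$. By Lemma 6, its $\bar P$-probability is at most $e^{-1/4}<0.78$. The two bounds add up to less than $0.97$. ∎

### 5.2 Comparison on a single HIT

Let $d(a,a')$ be the Kullback–Leibler divergence between $\pm1$ variables with means $a$ and $a'$. Consider a HIT with profile $b$ and positive bias $\epsilon_0\ge\epsilon$. Compare it with the HIT that has the opposite correct answer and constant bias $\epsilon$, taking a limit if $\epsilon=0$. The standard argument by Wald's identity and data processing, as in [8, Theorem 4], shows that every $\delta$-correct rule satisfies
$$\mathbb ET\cdot\int_0^1d(b(u),-\epsilon)\,du\ge(1-2\delta)\log\frac{1-\delta}\delta.\tag{18}$$
If the rule ignores scores, (18) also holds with $b$ replaced by the constant $\epsilon_0$.

**Corollary 7.** *Take $\gamma=1/20$ in (a) and (b).*

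*(a) Let $b=\mathbf 1_{(0,p]}$, with $p>0$ and $p\ge\epsilon$. Every $\delta$-correct rule that ignores scores has expected cost $\Omega(L/p^2)$. Our rule has expected cost $O(\ell(p)/p)$.*

*(b) Consider a monotone HIT with positive bias $\epsilon_0\ge\epsilon$ and with $\ell(\beta)+\Gamma(\ell(\beta))=O(L)$. Our expected cost is within a constant factor of that of every $\delta$-correct rule, including one designed for this HIT.*

*(c) Let $\epsilon=0$, and fix a monotone HIT with positive bias. As $\delta\to0$, the ratio of our expected cost to the least expected cost of any $\delta$-correct rule has upper limit at most $(1+C\gamma)(1+0.39\|b\|_\infty^2)$.*

*Proof.* We have $d(a,-\epsilon)\le\frac43(a+\epsilon)^2$. So (18) gives $\mathbb ET\ge cL/\rho^2$ for rules that ignore scores. On a monotone HIT it gives $\mathbb ET\ge cL/(\beta+\epsilon)^2$ for all rules.

In (a), $\rho\le2p$, $\beta=\sqrt p$ and $s=2$. Hence $\Gamma(\ell(\beta))=O(\ell(\beta))$, and Theorem 1 gives the upper bound. In (b), Theorem 1 gives cost $O(L/\max(\epsilon,\beta)^2)$. For (c), use Theorem 1, (18) and
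$$d(a,0)=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}\le\frac{a^2}2\big(1+(2\log2-1)a^2\big).\qquad∎$$

## 6 Discussion and Conclusions

The guarantee of [1] extends from the average bias of the crowd to the effective bias of its best rank-based weighting. Theorems 1 and 5 determine the price of not knowing that weighting, up to a constant factor and outside a sparse set of scales. A misleading ranking does little harm: the rule remains correct, and the second bound in Theorem 1 does not involve the scores.

The result has limits. When scores carry no information, our improvement over (1) is the known iterated logarithm. The coefficient 2 is sharp only for small biases, and we have not optimized $K$ or $C_\gamma$ or tested the rule on platform data. With more than two answers, the bound is tight in the worst case for given $\beta$, $J$ and $s$. It does not exploit the lower variance that arises when votes are spread over many answers. A version that does so, and the exact constant in front of $\Gamma$, remain to be found.
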